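# A change of variables explains why contrastive estimation reveals topic posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive estimation embeds a document by scoring how plausibly each of several landmark documents could be its other half. For topic models with anchor words, Tosh, Krishnamurthy, and Hsu proved that, with suitable landmarks, the posterior mean of every bounded-degree polynomial in the topic vector is a linear function of this embedding. We give a proof of a few lines, based on the fact that the likelihood of a document is a single monomial in the word probabilities. The argument works for any linearly independent topics and any prior, and the number of landmarks it uses cannot be reduced in general.

## 1 Introduction

One way to learn from unlabeled text is to cut documents in two and train a classifier to recognize which halves belong together. A new document can then be represented by the classifier's odds against a fixed list of *landmark* documents. Tosh et al. (2021a) explained why this representation is useful when the corpus comes from a topic model. Their main theorem says that, for the optimal classifier and the right landmarks, a linear predictor can compute the posterior mean of any polynomial of a given degree in the topic proportions.

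Their proof writes documents in terms of topics. It expands the likelihood of an $m$-word document over all $K^m$ assignments of topics to words and groups the terms into a coefficient vector. It then factors the embedding through the matrix of these vectors. Finally, a pigeonhole argument locates the zeros of that matrix so that it can be inverted.

In this note, we write the target polynomial in terms of words. The probabilities of $K$ suitable words serve as coordinates for the topic vector, and each monomial in these coordinates is the likelihood of one document. Multiplying out the target therefore produces the linear predictor directly. The proof uses no topic assignments, landmark matrix, or moment tensor.

### 1.1 Related work

For conditionally i.i.d. sequences, it is classical that probabilities of finite strings are moments of the mixing distribution (de Finetti, 1937). Polson and Zantedeschi (2026, Theorem 13) state the posterior version for binary sequences. The same link between polynomials and finite samples underlies the theory of unbiased estimation (Halmos, 1946). Our proof is an application of this old idea.

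The landmark embedding, and the anchor word landmarks of Section 4.1, come from Tosh et al. (2021a), who credit the embedding technique to Miro Dudík. Tosh et al. (2021b) treated the optimal odds as a change of measure between two views of the data, and obtained approximate guarantees when the views are redundant.

Closest to this note is the work of Luo et al. (2023). They replaced anchor words by the condition that the topic matrix has rank $K$, and their Theorem 4.1 is stated for $K^d$ sampled landmarks of length $d$. The rank condition, the use of a single landmark length, and the observation that landmark odds carry the same information as predictions of missing words all appear in their paper. They proceed by relating the contrastive objective to a reconstruction objective, which they analyze through the posterior tensor $\mathbb E[w^{\otimes d}\mid x]$ and the pseudo-inverse of the topic matrix. Our contribution is to replace these steps with one substitution in the target polynomial. This also yields an explicit set of landmarks of optimal size.

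### 1.2 Overview of results

In Sections 2 and 3, we fix the model and derive the one probabilistic identity that we need.

In Section 4, we prove the theorem of Tosh et al. (2021a) with its original hypotheses and its original $\binom{K+d}{d}$ landmarks. We then show that linear independence of the topics suffices, with at most $\binom{K+d-1}{d}$ landmarks, and that this number is tight.

In Section 5, we check that their guarantee for an imperfect classifier follows from the same identity, with a slightly better bound. The main theorem does not depend on that section or on the appendix.

## 2 Setup

There are $K$ topics over a finite vocabulary $\mathcal V$. The matrix $O\in\mathbb R^{\mathcal V\times K}$ has entries $O(a\mid k)$, the probability of word $a$ under topic $k$. To generate a document, a topic vector $w$ is drawn from a prior on the simplex $\Delta_K$. Each word then independently picks a topic from $w$ and is drawn from that topic. Equivalently, given $w$, the words are i.i.d. with distribution $Ow$. A string $l=(b_1,\dots,b_m)$ thus has likelihood

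$$
p_l(w):=\prod_{i=1}^m (Ow)_{b_i}. \tag{1}
$$

Each document comes in two halves $x^{(1)},x^{(2)}$, with marginal distributions $\mu_1,\mu_2$. As in Tosh et al. (2021a), the halves are independent given $w$, and their lengths do not depend on $w$. That paper leaves the length distribution implicit. We write $\rho_m$ for the probability that $x^{(2)}$ has length $m$, so that

$$
\mathbb P(x^{(2)}=l\mid w,x^{(1)})=\rho_{|l|}\,p_l(w).
$$

Throughout, $x$ ranges over the support of $\mu_1$, and $\mathbb E[\,\cdot\mid x]$ means conditioning on $x^{(1)}=x$. For $\alpha\in\mathbb Z_{\ge0}^K$, we write $|\alpha|=\sum_k\alpha_k$ and $w^\alpha=\prod_k w_k^{\alpha_k}$.

## 3 Contrastive learning algorithm

A sample $(x,l,y)$ from the contrastive distribution $\mathcal D_c$ is produced by tossing a fair coin $y\in\{0,1\}$.

- If $y=1$, then $x$ and $l$ are the two halves of one document.
- If $y=0$, then $x\sim\mu_1$ and $l\sim\mu_2$ are independent.

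The algorithm fits a predictor $\hat f(x,l)$ of $y$ by least squares. Given landmarks $l_1,\dots,l_M$ in the support of $\mu_2$, it embeds $x$ as the vector $\hat\phi(x)$ of odds $\hat f(x,l_j)/(1-\hat f(x,l_j))$.

The optimal predictor is $f^\star(x,l)=\mathbb P(y=1\mid x,l)$. Its odds $g^\star:=f^\star/(1-f^\star)$ satisfy

$$
g^\star(x,l)=\frac{\mathbb P(x^{(2)}=l\mid x^{(1)}=x)}{\mathbb P(x^{(2)}=l)}=\frac{\mathbb E[p_l(w)\mid x]}{\mathbb E[p_l(w)]}. \tag{2}
$$

The first equality is Bayes' rule. The second averages over $w$ and cancels $\rho_{|l|}$. (For bags of words, a multinomial coefficient cancels in the same way.) The *oracle representation* of $x$ is

$$
g^\star(x,l_{1:M}):=\big(g^\star(x,l_1),\dots,g^\star(x,l_M)\big).
$$

## 4 Recovering topic structure

By Eq. (2), each landmark reveals the posterior mean of its own likelihood, up to a constant factor. So all we need are landmarks whose likelihoods span the polynomials of interest.

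### 4.1 The anchor word case

A word $a_k$ is an *anchor* for topic $k$ if $O(a_k\mid j)>0$ exactly when $j=k$. We begin with the original theorem. Its landmarks have lengths $0,\dots,d$, and the original paper takes these to be possible lengths of a second half. We keep that convention in this subsection only.

**Theorem 1** (Tosh et al., 2021a). *Assume that (i) every topic has an anchor word, and (ii) $w$ lies in the interior of $\Delta_K$ with positive probability. For each $d\ge1$, there are $M=\binom{K+d}{d}$ landmarks such that every polynomial $\Pi$ of degree at most $d$ admits a vector $\theta\in\mathbb R^M$ with*

$$
\langle\theta,g^\star(x,l_{1:M})\rangle=\mathbb E[\Pi(w)\mid x]\qquad\text{for all }x. \tag{3}
$$

*Proof.* For $|\alpha|\le d$, let $l_\alpha$ contain $\alpha_k$ copies of the anchor $a_k$ for each $k$. Since $(Ow)_{a_k}=O(a_k\mid k)\,w_k$, the likelihood $p_{l_\alpha}(w)$ is a positive constant times $w^\alpha$, and $\mathbb E[w^\alpha]>0$ by (ii). Eq. (2) now reads

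$$
g^\star(x,l_\alpha)=\frac{\mathbb E[w^\alpha\mid x]}{\mathbb E[w^\alpha]}.
$$

For $\Pi(w)=\sum_\alpha c_\alpha w^\alpha$, take $\theta_\alpha=c_\alpha\,\mathbb E[w^\alpha]$. ∎

Each coordinate of the embedding is thus a posterior moment divided by the matching prior moment. In particular, the weights $\theta$ do not depend on the topics $O$.

### 4.2 The general setting

The role of the anchors above is that their probabilities are coordinates for $w$. Any $K$ words with linearly independent rows in $O$ have this property.

**Theorem 2.** *Assume that $O$ has rank $K$, and let the prior be arbitrary. For each $d\ge1$ with $\rho_d>0$, there are $M\le\binom{K+d-1}{d}$ landmarks, all of length $d$, such that every polynomial $\Pi$ of degree at most $d$ admits a vector $\theta\in\mathbb R^M$ satisfying Eq. (3).*

*Proof.* Choose words $a_1,\dots,a_K$ whose rows in $O$ are linearly independent, and set $u_k:=(Ow)_{a_k}$. Each $w_j$ is a linear combination of $u_1,\dots,u_K$, and so is $1=w_1+\dots+w_K$. Every monomial of $\Pi$ is a product of exactly $d$ factors from the list $1,w_1,\dots,w_K$. Multiplying out gives

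$$
\Pi(w)=\sum_{|\alpha|=d}c_\alpha u^\alpha\qquad\text{on }\Delta_K. \tag{4}
$$

By Eq. (1), $u^\alpha$ is the likelihood of a document $l_\alpha$ with $\alpha_k$ copies of $a_k$ for each $k$. Take as landmarks those $l_\alpha$ with $\mathbb E[u^\alpha]>0$. The other $u^\alpha$ are nonnegative with mean zero, so they vanish almost surely and may be dropped. By Eq. (2),

$$
\mathbb E[\Pi(w)\mid x]=\sum_\alpha \underbrace{c_\alpha\,\mathbb E[u^\alpha]}_{\theta_\alpha}\;g^\star(x,l_\alpha).\qquad ∎
$$

This proof does not use Theorem 1, and it implies that theorem. Indeed, the rows of anchor words are positive multiples of the standard basis vectors, and surplus landmarks can be given weight zero.

For an example without anchors, take two words $a,b$, the topics $(2/3,1/3)$ and $(1/3,2/3)$, and second halves of length two. Then $w_1w_2=(2u_1-u_2)(2u_2-u_1)$, and so

$$
\mathbb E[w_1w_2\mid x]=-2\mu_2(aa)\,g^\star(x,aa)+5\mu_2(ab)\,g^\star(x,ab)-2\mu_2(bb)\,g^\star(x,bb).
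$$

Could fewer landmarks do the job? In general they cannot, even if we allow embeddings of an entirely different kind.

**Proposition 3.** *Assume that $O$ has rank $K\ge2$, the prior has a density on $\Delta_K$, and $x^{(1)}$ has length at least $d$ with positive probability. Let $\phi$ be any embedding into $\mathbb R^M$ such that $\mathbb E[\Pi(w)\mid x]$ is a linear function of $\phi(x)$ for every $\Pi$ of degree at most $d$. Then $M\ge\binom{K+d-1}{d}$.*

This also follows from Eq. (4), as shown in Appendix A.1.

## 5 Error analysis

A classifier trained on finitely many documents only approximates $f^\star$. Tosh et al. (2021a) bounded the resulting loss for linear prediction with random landmarks, and we now recover their bound.

Suppose second halves have bounded length. Let $\pi(w)$ list the monomials up to that degree, and let $\eta(x):=\mathbb E[\pi(w)\mid x]$. Let $L$ be the matrix whose $j$th column holds the coefficients of the polynomial $p_{l_j}/\mathbb E[p_{l_j}(w)]$. Eq. (2) then says that

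$$
g^\star(x,l_{1:M})=L^\top\eta(x). \tag{5}
$$

When $w$ is always a vertex of the simplex, one may instead use $\pi(w)=w$ and the expansion $p_l(w)=\sum_k p_l(e_k)w_k$. Eq. (5) holds for either choice. For a target $\eta(x)^\top\theta^\star$, the risk of the learned embedding is

$$
R(\hat\phi):=\min_v\ \mathbb E_{x\sim\mu_1}\big(\eta(x)^\top\theta^\star-\hat\phi(x)^\top v\big)^2.
$$

Draw the landmarks i.i.d. from $\mu_2$, independently of $\hat f$, and fix $\delta\in(0,1)$. We use the three assumptions of the original analysis, with the failure probabilities made explicit.

**Assumption 1.** With probability at least $1-\delta/3$, the predictor learned from $n$ documents has $\mathbb E_{\mathcal D_c}(\hat f-f^\star)^2\le\varepsilon_n$.

**Assumption 2.** For a constant $\sigma_{\min}>0$, the number $M$ is large enough that $LL^\top\succeq\sigma_{\min}^2M\,I$ with probability at least $1-\delta/3$.

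**Assumption 3.** For a constant $f_{\max}<1$, both $\hat f(x,l)$ and $f^\star(x,l)$ lie in $[0,f_{\max}]$ for all $x$ and all possible landmarks $l$.

**Theorem 4.** *Under Assumptions 1–3, with probability at least $1-\delta$,*

$$
R(\hat\phi)\le\frac{\|\theta^\star\|_2^2}{\sigma_{\min}^2(1-f_{\max})^3}\left(2\varepsilon_n+\sqrt{\frac{2\log(3/\delta)}{M}}\right).
$$

The original bound has $(1-f_{\max})^4$ in the denominator and is therefore implied. The proof, in Appendix A.2, follows the original outline. It saves one power by using the exact density of $\mathcal D_c$ in place of a lower bound on it.

## 6 Discussion

The representation theorem rests on two facts: contrastive odds are normalized posterior means of likelihoods, and likelihoods are monomials in the word probabilities. The first fact uses only the conditional independence of the two halves. For another latent variable model with that property, the same proof applies to every target in the linear span of the landmark likelihoods. What remains specific to each model is to identify that span.

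## A Proofs

### A.1 Proof of the dimension lower bound

*Proof of Proposition 3.* The homogeneous polynomials of degree $d$ in $K$ variables form a space of dimension $\binom{K+d-1}{d}$. The linear map $\Pi\mapsto\mathbb E[\Pi(w)\mid\cdot\,]$ sends this space into the span of the $M$ coordinates of $\phi$. It suffices to show that the map is injective.

Suppose that $\mathbb E[\Pi(w)\mid x]=0$ for all $x$, and let $m\ge d$ be a possible length of $x^{(1)}$. Then $\mathbb E[\Pi(w)\,p_s(w)]=0$ for every string $s$ of length $m$. This follows from Bayes' rule if $\mu_1(s)>0$, and otherwise $p_s(w)=0$ almost surely. By Eq. (4) with $m$ in place of $d$, the polynomial $\Pi$ is a linear combination of these $p_s$ on $\Delta_K$. Hence $\mathbb E[\Pi(w)^2]=0$.

Since the prior has a density, $\Pi$ vanishes on a subset of positive measure of the hyperplane $\sum_kw_k=1$, and thus on the whole hyperplane. By homogeneity, $\Pi=0$. ∎

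### A.2 Error analysis

We use Hoeffding's (1963) inequality in the following form: the average of $M$ i.i.d. variables with values in $[0,2]$ exceeds its mean by more than $t$ with probability at most $e^{-Mt^2/2}$.

*Proof of Theorem 4.* Let $\hat g:=\hat f/(1-\hat f)$, and define

$$
Z(l):=\mathbb E_{x\sim\mu_1}\Big[\big(1+g^\star(x,l)\big)\big(\hat f(x,l)-f^\star(x,l)\big)^2\Big].
$$

**Concentration.** Eq. (2) gives $\mathbb E_{x\sim\mu_1}g^\star(x,l)=1$, so $0\le Z(l)\le2$. Under $\mathcal D_c$, the pair $(x,l)$ has probability $\frac12\mu_1(x)\mu_2(l)(1+g^\star(x,l))$. Therefore $\mathbb E_{l\sim\mu_2}Z(l)=2\,\mathbb E_{\mathcal D_c}(\hat f-f^\star)^2$. Apply Hoeffding's inequality conditionally on $\hat f$, and take a union bound with Assumptions 1 and 2. With probability at least $1-\delta$,

$$
\frac1M\sum_{j=1}^MZ(l_j)\le2\varepsilon_n+\sqrt{\frac{2\log(3/\delta)}{M}}
\qquad\text{and}\qquad
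LL^\top\succeq\sigma_{\min}^2M\,I. \tag{6}
$$

We work on this event.

**The weights.** Let $v:=L^\top(LL^\top)^{-1}\theta^\star$. Then $\|v\|_2^2\le\|\theta^\star\|_2^2/(\sigma_{\min}^2M)$. Since $Lv=\theta^\star$, Eq. (5) gives $g^\star(x,l_{1:M})^\top v=\eta(x)^\top\theta^\star$.

**The features.** From $1+g^\star=1/(1-f^\star)$ and Assumption 3,

$$
(\hat g-g^\star)^2=\frac{(\hat f-f^\star)^2}{(1-\hat f)^2(1-f^\star)^2}\le\frac{(1+g^\star)(\hat f-f^\star)^2}{(1-f_{\max})^3}.
$$

**Combining the bounds.** By Cauchy–Schwarz,

$$
R(\hat\phi)\le\|v\|_2^2\sum_{j=1}^M\mathbb E_{x\sim\mu_1}\big(\hat g(x,l_j)-g^\star(x,l_j)\big)^2\le\frac{\|\theta^\star\|_2^2}{\sigma_{\min}^2(1-f_{\max})^3}\cdot\frac1M\sum_{j=1}^MZ(l_j),
$$

and Eq. (6) completes the proof. ∎
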